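# Failure of Finite Convergence in Total Variation Image Reconstruction from Random Projections: Worst-Case Data for Typical Encoders

Claude

*Autonomous unpublished manuscript*

**Abstract.** The algorithm FTVCS of Xiao and Yang solves a penalized total variation (TV) model by shrinkage and a linearized least-squares step. It converges for step sizes $\tau<2/\lambda_{\max}(A^\top A)$. Its edge set converges finitely if no pixel of the limit lies exactly on the shrinkage threshold. We show that a random encoder $A$ does not make this last condition removable.

For Gaussian $A$ with a fixed sampling ratio of at least 3%, take any fixed step for which $\tau\lambda_{\max}$ has a limit in $(1,2)$, and any fixed $p$. With high probability there are data and $p$ pixels such that *every* infinite sequence of nonempty subsets of these pixels is the sequence of edge sets of some run. For random partial cosine transforms of $N$-pixel images and an explicit interval of steps just above $1/\lambda_{\max}$, one data vector admits $2^{ckN/\log^5N}$ edge histories of each length $k$. The exponent is optimal up to the logarithmic factor. In both results, the data and starting points are chosen depending on $A$. The bound $1/\lambda_{\max}$ is exact for the Gaussian result, since below it the edge set always becomes constant.

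**Key words.** Total variation, compressive sensing, finite convergence, random matrices, topological degree

**AMS subject classifications.** 68U10, 65K10, 90C25, 60B20

## 1. Introduction

TV regularization is a standard way to recover an $n\times n$ image from projections $f\in\mathbb R^m$ taken by an encoder $A\in\mathbb R^{m\times N}$, where $N=n^2$. Xiao and Yang [15] consider the penalized model
$$
\min_{u,w}\ \sum_i\Big(\|\mathbf w_i\|+\frac\beta2\|\mathbf w_i-D_iu\|^2\Big)+\frac\mu2\|Au-f\|^2, \tag{1.1}
$$
where $D_iu\in\mathbb R^2$ is the periodic forward-difference gradient at pixel $i$. Each iteration of their algorithm produces an image and a set of edges, namely the pixels with $\mathbf w_i\neq0$. In this paper, we ask whether this set stops changing when $A$ is a typical random encoder.

### 1.1. Finite convergence and critical pixels

Theorem 2.2 of [15] states that $\mathbf w_i^k$ eventually vanishes whenever the limit satisfies $\|D_iu^*\|\le1/\beta$. Its proof uses a positive margin in this inequality. It therefore does not cover *critical* pixels, those with $\|D_iu^*\|=1/\beta$.

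One might still expect the edge set to become constant. The iteration is a convergent descent method for a convex function, and randomness of $A$ often excludes degenerate behavior for all data at once.

### 1.2. Some existing results

Finite convergence away from the threshold was proved for iterative shrinkage in [7] and for TV deconvolution in [13]. General identification theorems [8] and bounds on the identification time [11] assume nondegeneracy.

Without that assumption, Fadili, Malick and Peyré [6] confine the active set between a smallest and a largest set, but do not describe its motion between them. Degenerate primal–dual problems are treated in [4]. An example in which proximal gradient iterates never attain the support of their limit is given in [14]. We know of no published result on how complicated this motion can be when the matrix is random and cannot be designed.

### 1.3. Contributions

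Our main results are two lower bounds, one for each type of encoder tested in [15].

For Gaussian encoders, suitable data make the edge set on any fixed number of pixels completely free, apart from being nonempty. The cause is the eigenvalues of $A^\top A$ within $O(1/N)$ of $1/\tau$. They make a resolvent fluctuate at order one, and at some group of pixels these fluctuations fold the iteration map. Such fluctuations are studied in [1], and our spectral estimate uses the self-consistent equation method, as in [5].

For partial cosine transforms there are no such eigenvalues. We instead build an image at which the iteration map has exponentially large topological degree. Degrees of linear complementarity maps are classical [3, 10], as is the use of degree to bound entropy [9].

As a complement, we prove that the edge set always becomes constant when $\tau\lambda_{\max}<1$.

### 1.4. Notation and organization

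Let $D$ be the stack of the $D_i$, and put
$$\Delta=D^\top D,\qquad \eta^2=\frac{\mu}{\beta\tau},\qquad H=\Delta+\eta^2I,\qquad T=I-\tau A^\top A.$$
Then $\eta^2I\preceq H\preceq(\eta^2+8)I$. We write $\lambda_{\max}=\lambda_{\max}(A^\top A)$ and $t_\pm=\max\{\pm t,0\}$. The vector $e_i$ is the unit image at pixel $i$, and $\mathbf 1$ is a vector of ones. "With high probability" means with probability tending to one as $n\to\infty$. Constants $c,C>0$ may change from line to line.

Section 2 states the results, Section 3 discusses their scope, and Section 4 concludes. The proofs are in the appendices.

## 2. Main results

### 2.1. The algorithm and its local form

Let $\mathcal S$ apply the shrinkage $a\mapsto(\|a\|-1/\beta)_+\,a/\|a\|$ at each pixel.

**Algorithm 1 (FTVCS [15]).** Given $u^0$, repeat
$$w^{k+1}=\mathcal S(Du^k),\qquad Hu^{k+1}=D^\top w^{k+1}+\eta^2(Tu^k+\tau A^\top f).$$

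The *edge set* at step $k$ is $E^k=\{i:\mathbf w_i^{k+1}\ne0\}$.

**Assumption 1.** $A\mathbf 1\neq0$.

Under Assumption 1 and $0<\tau\lambda_{\max}<2$, every run converges to a solution of (1.1) [15, Theorem 2.1]. An image $u^*$ is a minimizer exactly when
$$\beta D^\top(Du^*-\mathcal S(Du^*))=\mu A^\top(f-Au^*).$$
Hence $u^*$ is a minimizer for some $f$ exactly when
$$D^\top(Du^*-\mathcal S(Du^*))\in\operatorname{range}A^\top. \tag{2.1}$$

Fix a minimizer $u^*$. Put $x=H^{1/2}(u-u^*)$ and $g_i(x)=\|D_iu\|-1/\beta$. Call pixel $i$ *flat*, *critical* or *an edge* according as $g_i(0)$ is negative, zero or positive. At pixels that are not flat, let $\mathbf n_i=D_iu^*/\|D_iu^*\|$.

Near $x=0$, the iteration is $x^{k+1}=G(x^k)$, where
$$G(x)=\Psi(x)+\sum_{i\text{ critical}}g_i(x)_+\nabla g_i(x). \tag{2.2}$$
Here $\Psi$ and the critical $g_i$ are analytic and vanish at $0$, and
$$J:=\Psi'(0)=H^{-1/2}\Big(\eta^2T+\sum_{i\text{ edge}}D_i^\top W_iD_i\Big)H^{-1/2},\qquad a_i:=\nabla g_i(0)=H^{-1/2}D_i^\top\mathbf n_i .$$
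The symmetric matrix $W_i$ has eigenvalue $1$ along $\mathbf n_i$ and $1-1/(\beta\|D_iu^*\|)$ across it. If there are no edges, $\Psi$ is linear. For a set $S$ of critical pixels, put $J_S=J+\sum_{i\in S}a_ia_i^\top$.

### 2.2. Gaussian projections

Let $A$ have independent $\mathcal N(0,1/N)$ entries, with $m/N\to\delta\in(0,1)$. Put $\lambda_\pm=(1\pm\sqrt\delta)^2$. It is classical that $\lambda_{\max}\to\lambda_+$ in probability.

**Theorem 2.1.** *Fix $\mu,\beta>0$, an integer $p\ge2$, and $\tau$ with*
$$1/\lambda_+<\tau<\min\{2/\lambda_+,\ 1/\lambda_-\}. \tag{2.3}$$
*With high probability there are data $f$ and a set $\mathcal G$ of $p$ pixels with the following properties.*

1. *Problem (1.1) has a unique solution $(w^*,u^*)$. It has $w^*=0$, and $\mathcal G$ is its set of critical pixels.*
2. *For every sequence $S_0,S_1,\dots$ of nonempty subsets of $\mathcal G$, there are starting points arbitrarily close to $u^*$ for which $E^k=S_k$ for all $k$.*
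3. *For some of these starting points, $\|u^k-u^*\|^{1/k}$ has no limit.*

If $\delta\ge0.03$, then $\lambda_+\ge2\lambda_-$, so (2.3) is the whole upper half of the admissible step range.

### 2.3. Partial cosine transforms

Let $n$ be a power of two. Form $A$ from the orthonormal two-dimensional type-II discrete cosine transform (DCT). Keep the constant row, and keep each other row independently with probability $\delta$. Then $\lambda_{\max}=1$.

**Theorem 2.2.** *Fix $\delta\in(0,1)$, $\mu,\beta>0$, and*
$$1<\tau\le1+\frac{\delta\beta}{\beta+6\mu}. \tag{2.4}$$
*With high probability there are data $f$, a minimizer $u^*$, and an integer $\nu\ge cN/\log^5N$, with $c$ an absolute constant, such that the following holds. For every $k$, the starting points in any neighborhood of $u^*$ produce at least $2^{\nu k}$ different histories $(E^0,\dots,E^{k-1})$.*

There are only $2^{Nk}$ conceivable histories, so the exponent is optimal up to the logarithmic factor.

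### 2.4. Short steps

**Theorem 2.3.** *Under Assumption 1, if $0<\tau\lambda_{\max}<1$, then $E^k$ is eventually constant for all $\mu,\beta>0$, all $f$ and all $u^0$.*

Theorems 2.1, 2.2 and 2.3 are proved in Appendices A, B and C, respectively.

## 3. Scope of the results

The Gaussian experiment in [15] uses 30% sampling. At this ratio, for any fixed $\mu$ and $\beta$, the guarantee that the edge set settles for all data and all starting points has a sharp threshold. With high probability it is true for a fixed $\tau<1/\lambda_+$ and false for a fixed $\tau\in(1/\lambda_+,2/\lambda_+)$. In particular, Theorem 2.2 of [15] fails as printed for typical Gaussian encoders.

Our examples are worst cases. The data place pixels exactly on the threshold, and the starting points are special. We make no claim about a default initialization. The runs in Theorem 2.1 contract by a factor $O(1/N)$ per step, so floating-point arithmetic would display only a few of their changes.

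All our histories are realized with strict inequalities. Each finite history therefore persists on an open set of pairs $(f,u^0)$. Discarding a null set of data and starting points cannot restore a uniform bound on the number of changes.

The DCT experiments in [15] use the accelerated method IADM with $\tau=1.9$. Theorem 2.2 covers neither that method nor those parameter values.

## 4. Concluding remarks

The edge set of FTVCS can behave arbitrarily on prescribed numbers of pixels while the images converge, and no specially designed encoder is needed. For Gaussian projections with at least 3% sampling, unconditional settling holds on only half of the step range.

We have not decided the endpoint $\tau\lambda_{\max}=1$, or how fast $p$ may grow with $N$. Theorem 2.2 counts finite histories, and we have not shown that it has an analogue for infinite runs.

## Appendix A. Proof of Theorem 2.1

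We first give a deterministic criterion. We then construct the data and show that some group of pixels meets the criterion.

**Lemma A.1.** *For each $p\ge2$ there is $\varepsilon>0$ with the following property. Suppose $u^*$ has exactly $p$ critical pixels and no edges, and $J$ is invertible. Put $b_i=J^{-1}a_i$ and $K=(a_i^\top b_j)_{i,j}$. If a unit vector $v$ and a number $B\ge2$ satisfy*
$$\|K+2I\|\le\varepsilon,\qquad \|b_i+Bv\|\le\varepsilon B\ \text{ for all }i,\qquad \|J^{-1}\|\le\varepsilon B^2, \tag{A.1}$$
*then conclusions 2 and 3 of Theorem 2.1 hold.*

*Proof.* Let $\mathcal C=\{y:v^\top y\ge\|y\|/2\}$. Take $y\in\mathcal C$ with height $h=v^\top y>0$, and take $S\ne\emptyset$. With $\gamma_j=a_j^\top x$, the equation $J_Sx=y$ becomes
$$x=J^{-1}y-\sum_{i\in S}\gamma_ib_i,\qquad \gamma_j=b_j^\top y-\sum_{i\in S}K_{ji}\gamma_i .$$
By (A.1), $b_j^\top y=-Bh(1+O(\varepsilon))$ and $I+K=-I+O(\varepsilon)$, with constants depending only on $p$. Thus $J_S$ is invertible, and
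$$
\gamma_j=\begin{cases}\ \ Bh(1+O(\varepsilon)),&j\in S,\\-Bh(1+O(\varepsilon)),&j\notin S,\end{cases}
\qquad x=|S|B^2h\,(v+O(\varepsilon)).
$$

The analytic map $G_S(x)=Jx+\sum_{i\in S}g_i(x)\nabla g_i(x)$ has a local inverse $G_S^{-1}(y)=J_S^{-1}y+O(\|y\|^2)$. Choose $\varepsilon$ small and then $h_0$ small. For $y\in\mathcal C$ with $0<h\le h_0$, the point $x=G_S^{-1}(y)$ lies in $\mathcal C$ and satisfies
$$
g_j(x)\ge\tfrac12Bh\ \ (j\in S),\qquad g_j(x)\le-\tfrac12Bh\ \ (j\notin S),\qquad 0.9\le\frac{v^\top x}{|S|B^2h}\le1.1. \tag{A.2}
$$
In particular, $x$ has edge set $S$, $G(x)=y$, and $v^\top x\ge2h$.

Fix $h_1\in(0,h_0]$ and $k\ge1$. Starting from $x^k=tv$, apply $G_{S_{k-1}}^{-1},\dots,G_{S_0}^{-1}$ in turn. The heights increase along this chain and depend continuously on $t$. Increasing $t$ from zero therefore gives a chain with $v^\top x^0=h_1$.

These initial points lie in a compact set, so they have a limit point as $k\to\infty$. At step $j$, every chain has height at least $h_1(1.1pB^2)^{-j}$. Hence (A.2) passes to the limit with positive margins. This proves conclusion 2.

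For conclusion 3, alternate rapidly lengthening blocks with $|S_k|=1$ and $|S_k|=2$. The upper limit of $\|x^k\|^{1/k}$ is then at least $1/(1.1B^2)$, and the lower limit is at most $1/(1.8B^2)$. ∎

For a fixed $r$, call $(3,0),(6,0),\dots,(3r,0)$ the *candidate* pixels. Put $\mathbf n=-(1,1)^\top/\sqrt2$.

**Lemma A.2.** *With high probability, every set $\mathcal G$ of candidates admits data for which the minimizer is unique, satisfies $D_iu^*=\mathbf n/\beta$ on $\mathcal G$, and is flat elsewhere.*

*Proof.* The space $V=\operatorname{range}A^\top\cap\mathbf 1^\perp$ is a uniformly distributed $(m-1)$-dimensional subspace of $\mathbf 1^\perp$. For a fixed pixel $j$, write the projection of $\Delta e_j$ onto $V$ as $\alpha\Delta e_j+\xi$, with $\xi\perp\Delta e_j$. Then $\alpha\to\delta$ in probability, $\|\xi\|\le8$, and the direction of $\xi$ is uniform in $\{\mathbf 1,\Delta e_j\}^\perp$.

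Put $\tilde e_j=e_j+\alpha^{-1}\Delta^\dagger\xi$, so that $\Delta\tilde e_j\in V$. By translation invariance, each row of $D\Delta^\dagger$ has squared norm at most $N^{-1}\operatorname{tr}\Delta^\dagger=O(\log N)$. Concentration on the sphere and a union bound give, with high probability,
$$\|D(\tilde e_j-e_j)\|_\infty=O(N^{-1/2}\log N).$$

The image $\sum_{i\in\mathcal G}e_i/\sqrt2$ has gradient $\mathbf n$ on $\mathcal G$, and gradient norm at most $1/\sqrt2$ elsewhere. Replace each $e_i$ by $\tilde e_i$. Restore the exact gradients on $\mathcal G$ by adding multiples of $\tilde e_{i+(1,0)}$ and $\tilde e_{i+(0,1)}$, $i\in\mathcal G$. The linear system for the coefficients has matrix $I+o(1)$ and right side $o(1)$, so the corrections are $o(1)$. After division by $\beta$, the image has the required gradients and satisfies (2.1).

For uniqueness, eliminate $w$ from (1.1). Every convex term is affine along a segment of minimizers. A direction $z$ of such a segment at $u^*$ therefore has $Az=0$, and $D_iz=0$ at all flat pixels. The differences at flat pixels connect the grid, so $z$ is constant. Assumption 1 holds almost surely and gives $z=0$. ∎

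Let $\lambda_1,\dots,\lambda_N$ be the eigenvalues of $A^\top A$, and put $c_j=1/(N(1-\tau\lambda_j))$.

**Lemma A.3.** *For every $p$ and $\gamma>0$ there is $C_0$ such that, for large $N$, the following holds with probability at least $1-\gamma$. We have $|\sum c_j|\le C_0$ and $\sum c_j^2\le C_0$. Moreover, at least $p+1$ of the $c_j$ exceed $1/C_0$, and at least $p+1$ are below $-1/C_0$.*

*Proof.* Put $\lambda_0=1/\tau$ and $\chi_j=N(\lambda_j-\lambda_0)$, so that $c_j=-\lambda_0/\chi_j$. For fixed $\zeta$ with $R=\operatorname{Im}\zeta\ge1$, put $z=\lambda_0+\zeta/N$ and
$$s(\zeta)=\frac1N\operatorname{tr}(A^\top A-z)^{-1}=\sum_j\frac1{\chi_j-\zeta}.$$

We evaluate the first diagonal entry $X$ of $(A^\top A-z)^{-1}$ in two ways. Given the spectrum, the eigenvectors are Haar distributed. Hence $X$ has conditional mean $s$ and conditional variance at most $2\sum|\chi_j-\zeta|^{-2}=2\operatorname{Im}s/R$.

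Next write $A=(a,A')$, where $a$ is the first column. The Schur complement formula gives
$$-1/X=z+z\,a^\top(A'A'^\top-z)^{-1}a .$$
Given $A'$, the quadratic form has mean $s'=N^{-1}\operatorname{tr}(A'A'^\top-z)^{-1}$ and variance $2\operatorname{Im}s'/R$. The rank-one perturbation bound gives $|s'-s-(1-m/N)/z|\le1/R$.

By Chebyshev's inequality, with probability at least $1-4R^{-1/2}$,
$$(s+\epsilon_1)(zs+z+1-m/N+\epsilon_2)=-1,\qquad |\epsilon_1|+|\epsilon_2|\le CR^{-1/4}\sqrt{1+|s|}.$$
For large $R$ and then large $N$, this forces $s$ to be bounded and close to a root of
$$\lambda_0s^2+(\lambda_0+1-\delta)s+1=0.$$
The roots are nonreal because $\lambda_-<\lambda_0<\lambda_+$. Since $\operatorname{Im}s>0$, it is close to the root $s_0$ with $\sigma:=\operatorname{Im}s_0>0$.

Thus, for a large fixed $R$, with probability at least $1-\gamma/4$ we have $|s-s_0|\le\sigma/4$ at the five points $\mathrm iR$, $(\pm8+\mathrm i)R$ and $(\pm8+8\mathrm i)R$. Call this event $\mathcal A$.

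On $\mathcal A$, the $\chi_j$ outside $(0,16R)$ contribute at most $\frac14\operatorname{Im}s((8+8\mathrm i)R)\le5\sigma/16$ to $\operatorname{Im}s((8+\mathrm i)R)$. Each remaining point contributes at most $1/R$. So $(0,16R)$ contains at least $\sigma R/4\ge p+1$ points, and the same holds for $(-16R,0)$. Also, $[-R,R]$ contains at most $2R\operatorname{Im}s(\mathrm iR)\le3\sigma R$ points.

It remains to exclude points very near zero. For $0\le t\le t_0\le1$, multiplying $A$ by $(1+t/N)^{1/2}$ changes its law by at most $t$ in total variation, by Pinsker's inequality. It moves $\chi_j$ to $\chi_j+t\lambda_j$. For $\epsilon\le1$ and large $R$ and $N$, only points of $[-R,R]$ can enter $[-\epsilon,\epsilon]$. Each stays there for a $t$-interval of length at most $4\epsilon/\lambda_0$. Averaging over $t$ gives
$$\mathbb P(\min_j|\chi_j|\le\epsilon)\le t_0+\frac\gamma4+\frac{12\sigma R\epsilon}{\lambda_0t_0}.$$
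This is at most $3\gamma/4$ for suitable $t_0$ and $\epsilon$. On $\mathcal A$ with $\min|\chi_j|>\epsilon$, we have
$$\sum\chi_j^{-2}\le\Big(1+\frac{R^2}{\epsilon^2}\Big)\frac{\operatorname{Im}s(\mathrm iR)}R,\qquad \Big|\sum\chi_j^{-1}-s(\mathrm iR)\Big|\le R\sum\chi_j^{-2}.$$
The lemma follows. ∎

*Proof of Theorem 2.1.* Fix $\gamma>0$, and take $\varepsilon$ and $C_0$ from Lemmas A.1 and A.3. Divide $r=p\ell$ candidates into $\ell$ groups of size $p$. The vectors $D_i^\top\mathbf n/\sqrt3$ at the candidates are orthonormal. Let $Q$ be the matrix with these columns.

Write $T^{-1}=N\,U\Lambda U^\top$, where $\Lambda=\operatorname{diag}(c_j)$ and $U$ is Haar distributed and independent of $\Lambda$. Condition on a spectrum as in Lemma A.3. We may represent
$$U^\top Q=\Gamma(\Gamma^\top\Gamma)^{-1/2}=N^{-1/2}\Gamma(I+o(1)),$$
where $\Gamma$ is an $N\times r$ standard Gaussian matrix and $o(1)$ is in probability. Both $\Lambda\Gamma$ and $\Gamma^\top\Lambda\Gamma$ are bounded in probability. Hence
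$$Q^\top T^{-1}Q=\Gamma^\top\Lambda\Gamma+o(1),\qquad N^{-1/2}U^\top T^{-1}Q=\Lambda\Gamma+o(1). \tag{A.3}$$

Consider one group, and let $\xi_j\in\mathbb R^p$ be the rows of its block of $\Gamma$. Reserve $p+1$ indices with $c_j>1/C_0$ and $p+1$ with $c_j<-1/C_0$. Over the other indices, form the sums
$$\Sigma=\sum c_j\xi_j\xi_j^\top\qquad\text{and}\qquad\sum c_j^2\|\xi_j\|^2 .$$
With probability at least $1/2$, both are bounded by a constant depending only on $p$ and $C_0$.

On this event, choose target values for the reserved rows. Every symmetric $p\times p$ matrix is a difference of two sums of $p$ outer squares. We can therefore give bounded values to $p$ rows of each sign so that they contribute $-\frac23\eta^2I-\Sigma$. Give the two remaining rows $j_\pm$ the values $L|c_{j_\pm}|^{-1/2}\mathbf 1$, where $L$ is a large constant. Their contributions cancel, so
$$\sum_{j=1}^Nc_j\xi_j\xi_j^\top=-\tfrac23\eta^2I. \tag{A.4}$$
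Let $z\in\mathbb R^N$ have entries $\pm L|c_{j_\pm}|^{1/2}$ at $j_\pm$ and zeros elsewhere. Then $\|z\|\ge L/\sqrt{C_0}$. Each column of $\Lambda\Gamma$ in the group is within a constant $C_1$ of $z$, where $C_1$ does not depend on $L$.

For the minimizer of Lemma A.2, $K$ is the group's block of $3\eta^{-2}Q^\top T^{-1}Q$, and the $b_i$ are the group's columns of $\sqrt3\,\eta^{-2}H^{1/2}T^{-1}Q$. Define $B$ and $v$ by
$$Bv=-\sqrt{3N}\,\eta^{-2}H^{1/2}Uz .$$
Up to the errors in (A.3), we obtain $K=-2I$ and
$$\frac{\|b_i+Bv\|}{B}\le\frac CL,\qquad B^2\ge cNL^2,\qquad \|J^{-1}\|\le CN .$$
Fix $L$ so large that (A.1) holds with room to spare.

The targets lie in a bounded set, and the inequalities persist in a ball of fixed radius around them. So the group succeeds with conditional probability at least some $\pi_0>0$ that does not depend on $N$, $\ell$ or the admissible spectrum. The $\ell$ blocks of $\Gamma$ are independent. The total failure probability is therefore at most
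$$\gamma+(1-\pi_0)^\ell+o(1).$$
Let $N\to\infty$, then $\ell\to\infty$, then $\gamma\to0$. Lemmas A.1 and A.2 give the theorem. ∎

## Appendix B. Proof of Theorem 2.2

Put
$$\kappa=\eta^{-2}\Big(\frac{\delta\tau}{\tau-1}-1\Big),\qquad t=\frac3{2\kappa-3}.$$
Condition (2.4) gives $\kappa\ge6$, and so $t\le1/3$. Define an image $\psi$ on the patch $\{-3,\dots,4\}^2$ as follows.

| Value of $\psi$ | Pixels |
|---|---|
| $(1+t)/\sqrt2$ | $(0,0)$ |
| $1$ | $(-1,1),(-1,2),(0,2)$ |
| $-1$ | $(2,0)$ |
| $1/2$ | $(-2,1),(-2,2),(-1,0),(-1,3),(0,3),(1,2)$ |
| $-1/2$ | $(2,-1),(2,1),(3,0)$ |
| $0$ | all others |

In the image $\psi/\beta$, pixel $(0,0)$ is an edge with gradient norm $(1+t)/\beta$. Pixels $(1,0)$, $(0,1)$ and $(-1,1)$ are critical, with normals $(-1,0)$, $(0,1)$ and $(-1,0)$. All other pixels are flat. Indeed, $\psi$ has gradient $(0,(1+t)/\sqrt2)$ at $(0,-1)$, and all remaining differences are at most $1/2$ in absolute value.

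The directional derivative of $D^\top\mathcal S(D\,\cdot)$ at $\psi/\beta$ is
$$\Theta_0(z)=\Big(3v_1v_1^\top+\frac3{2\kappa}v_2v_2^\top\Big)z+Y(Y^\top z)_+,$$
where
$$v_1=\frac{2e_{0,0}-e_{1,0}-e_{0,1}}{\sqrt6},\qquad v_2=\frac{e_{1,0}-e_{0,1}}{\sqrt2},$$
$$Y=(e_{1,0}-e_{2,0},\ \ e_{0,2}-e_{0,1},\ \ e_{-1,1}-e_{0,1}).$$

Below, the degree of a positively homogeneous map that vanishes only at $0$ is its Brouwer degree on a ball around $0$. A triangular map $(z_1,z_2)\mapsto(F(z_1),z_2+\tilde F(z_1))$ has the same degree as $F$.

**Lemma B.1.** *The map $z\mapsto z-\kappa\Theta_0(z)$ vanishes only at $0$ and has degree $\pm2$.*

*Proof.* Its linear part $Z=I-3\kappa v_1v_1^\top-\frac32v_2v_2^\top$ has inverse
$$Z^{-1}=I-\frac{3\kappa}{3\kappa-1}v_1v_1^\top-3v_2v_2^\top .$$
Multiply by $Z^{-1}$ and use $g=Y^\top z$ as the first three coordinates. The map becomes triangular, with
$$F(g)=Mg_+-g_-,\qquad M=I-\kappa Y^\top Z^{-1}Y .$$
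Put $\alpha=\kappa/(6\kappa-2)$ and $d=\kappa^{-1}+\alpha-\frac12$. Direct calculation gives
$$
\frac M\kappa=\begin{pmatrix}d&\frac32-\alpha&\frac32-\alpha\\ \frac32-\alpha&d&\frac12+\alpha\\ \frac32-\alpha&\frac12+\alpha&d\end{pmatrix}.
$$
For $\kappa\ge6$ we have $-1/3<d<0$, and the off-diagonal entries exceed $1/2$.

Let $S=\{i:g_i>0\}$. If $|S|\ge2$, then $\sum_{i\in S}F_i(g)>0$. If $S=\{i\}$, then $F_i(g)<0$. If $S=\emptyset$, then $F(g)=g$. So $F$ vanishes only at $0$.

The equation $F(g)=-\mathbf 1$ has exactly four solutions. One is $g=-\mathbf 1$, with Jacobian determinant $1$. The other three have $g_i=-1/M_{ii}$ and $g_j=-1-M_{ji}g_i<0$ for $j\ne i$, with determinant $M_{ii}<0$. Thus $\deg F=1-3=-2$. ∎

Let $P=A^\top A$ and $r=\lfloor N/\log^5N\rfloor$. We use two published results.

First, the DCT is orthogonal with entries at most $2/\sqrt N$ in absolute value. For such matrices, Rudelson and Vershynin [12] bound the expected restricted isometry constant of order $3r$ by $\epsilon$ when the expected number of rows is at least $C_\epsilon r\log^4N$. Hence
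$$\max_{|\Omega|\le3r}\|P_{\Omega\Omega}-\delta I\|\to0\quad\text{in probability}. \tag{B.1}$$
Keeping the constant row changes this quantity by at most $3r/N$.

Second, suppose the maximum in (B.1) is at most $\epsilon\delta$, with $\epsilon<1/2$. By [2, Lemma 2.2], any vector $y$ on a set of at most $r$ pixels extends to an element of $\operatorname{range}A^\top$ whose other entries have absolute value at most $\epsilon\|y\|/((1-2\epsilon)\sqrt r)$.

*Proof of Theorem 2.2.* **The data.** Let $\ell$ be the smallest power of two with $64N/\ell^2+4n\le r$. Put one patch at the center of each $\ell\times\ell$ cell of the grid. There are $\nu=N/\ell^2\ge cr$ patches. For large $n$, they avoid the outer frame of the image.

Let $\hat w$ equal $-t(1,1)^\top/\sqrt2$ at the origin of each patch and zero elsewhere. Let $\phi$ be the $\ell$-periodic solution of $\Delta\phi=D^\top\hat w$ that vanishes at these origins. On the $\ell$-torus, $D\phi$ is an orthogonal projection of $\hat w$, so every difference of $\phi$ is at most $t$ in absolute value. Moreover, $\phi$ is harmonic except at $(0,0)$, $(1,0)$ and $(0,1)$. The maximum principle gives $|\phi|\le t$.

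By the extension result, some $h\in\operatorname{range}A^\top$ equals $\psi-\phi$ on every patch, vanishes on the frame, and is uniformly $o(1)$ elsewhere. Put $u^*=(\phi+h)/\beta$.

On the patches, $\beta u^*=\psi$. Every difference of $\beta u^*$ involving a pixel outside the patches has absolute value at most $1/3+o(1)$. So there are no further edges or critical pixels, and
$$\beta D^\top(Du^*-\mathcal S(Du^*))=\Delta(\phi+h)-D^\top\hat w=\Delta h .$$
Since $h$ vanishes on the frame, its periodic and Neumann Laplacians agree. The DCT diagonalizes the Neumann Laplacian, so $\Delta h\in\operatorname{range}A^\top$. By (2.1), $u^*$ is a minimizer for some $f$.

**The degree.** In the variable $z=u-u^*$, the directional derivative of the iteration is
$$G_0(z)=H^{-1}(\eta^2Tz+\Theta(z)),$$
where $\Theta$ applies $\Theta_0$ on each patch. Let $\Omega$ be the union of the patches. Since $T^{-1}=I-\frac\tau{\tau-1}P$, (B.1) gives
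$$\eta^{-2}(T^{-1})_{\Omega\Omega}=-\kappa I+o(1)$$
in operator norm. The map $\eta^{-2}T^{-1}HG_0$ is triangular, with first component
$$z_\Omega\mapsto z_\Omega+(-\kappa I+o(1))\Theta(z_\Omega).$$
By Lemma B.1, $\|z_\Omega-\kappa\Theta(z_\Omega)\|\ge c_\kappa\|z_\Omega\|$, with $c_\kappa>0$ independent of $\nu$. Also $\|\Theta(z_\Omega)\|\le8\|z_\Omega\|$. A linear homotopy therefore removes the $o(1)$ term. Degrees multiply over the patches, so $|\deg G_0|=2^\nu$.

**The histories.** The map $G_0$ is linear on each open cone determined by the signs at the critical pixels. The images of the cone boundaries and of the singular pieces form a null set $\mathcal Z$. Every point outside $\mathcal Z$ has at least $2^\nu$ preimages, lying in distinct open cones.

Choose a point outside the null set $\bigcup_{j<k}G_0^j(\mathcal Z)$ and take preimages $k$ times. This gives at least $2^{\nu k}$ orbits of $G_0$ with distinct strict sign histories. If $z$ starts such an orbit, the true iteration from $u^*+\epsilon z$ satisfies
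$$u^j=u^*+\epsilon G_0^j(z)+o(\epsilon),\qquad j<k.$$
For small $\epsilon>0$, it has the same sign history. ∎

## Appendix C. Proof of Theorem 2.3

Here $T\succ0$, so $G$ is nonexpansive and $0\prec J_S\preceq I$. Let $u^*$ be the limit of the run. We may assume $x^k\ne0$ for all $k$. For a sequence $y$, put $\operatorname{rate}(y)=\limsup\|y^k\|^{1/k}$.

**Lemma C.1.** $\operatorname{rate}(x)<1$.

*Proof.* Otherwise, along a subsequence, $\|x^{k+1}\|/\|x^k\|\to1$ and $x^k/\|x^k\|\to v$. With $S=\{i:a_i^\top v>0\}$ we get $\|J_Sv\|=1$, and so $J_Sv=v$.

Put $z=H^{-1/2}v$. The quantity $v^\top(I-J_S)v$ is a sum of nonnegative terms, one for $A$ and one for each pixel, and all must vanish. Thus $Az=0$. The vector $D_iz$ is parallel to $\mathbf n_i$ at edges, a positive multiple of $\mathbf n_i$ on $S$, and zero elsewhere.

By the optimality condition, $u^*+tz$ is a minimizer for small $t\ge0$. Distances to fixed points of $G$ do not increase, and the run tends to $0$. Along the subsequence this gives
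$$\|x^k\|\le\big\|x^k-\|x^k\|v\big\|=o(\|x^k\|),$$
a contradiction. ∎

**Lemma C.2.** *Let $J\succeq0$ be any symmetric matrix, let $a_i$ be finitely many vectors, and let $q_i$ and $b$ be scalar and vector polynomials. Suppose*
$$y^{k+1}=Jy^k+\sum_ia_i(a_i^\top y^k+q_i(k))_++b(k)+\epsilon^k,$$
*with $\operatorname{rate}(y)\le1$ and $\operatorname{rate}(\epsilon)<1$. Then $y^k$ is a polynomial in $k$ plus a sequence of rate less than one.*

*Proof.* We use the following claim. Suppose the polynomials have degree at most $d$, and that either (a) all degrees are less than $d$, or (b) $y^k=o(k^{d+1})$. Then $y^k/k^d$ converges, geometrically if $d=0$.

The claim implies the lemma. Start with a large $d$, so that (a) holds, and subtract $k^d\lim(y^k/k^d)$ from $y^k$. The remainder is $o(k^d)$ and obeys a recursion of the same form. A term whose new $q_i$ has degree $d$ has an argument of eventually constant sign, so it can be deleted or absorbed into $J$ and $b$. The recursion then forces $\deg b<d$. Thus (b) holds for $d-1$, and we continue down to $d=0$.

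To prove the claim, put $\pi_k=k(k+1)\cdots(k+d-1)$, with $\pi_k=1$ if $d=0$, and $z^k=y^k/\pi_k$. The quotients $q_i(k)/\pi_k$ and $b(k)/\pi_k$ are functions $\tilde q_i(t)$ and $\tilde b(t)$ of $t=1/k$, analytic at $0$. Define
$$\Phi(z,t)=\tfrac12z^\top Jz+\tfrac12\sum_i(a_i^\top z+\tilde q_i(t))_+^2+\tilde b(t)^\top z-\tfrac{1+dt}2\|z\|^2 .$$
Let $\omega_k=\Phi(z^k,1/k)$ and $r^k=\nabla_z\Phi(z^k,1/k)$. Then $(1+d/k)(z^{k+1}-z^k)=r^k+\epsilon^k/\pi_k$. The first three terms of $\Phi$ are convex, so for large $k$,
$$\Phi(z^{k+1},1/k)\ge\omega_k+\tfrac13\|r^k\|^2-\|\epsilon^k\|^2. \tag{C.1}$$
If $d=0$, the left side is $\omega_{k+1}$. If $d\ge1$, then $\partial_t\Phi\le C-\|z\|^2/4$, and hence
$$\omega_{k+1}\ge\omega_k+\tfrac13\|r^k\|^2+\frac{\|z^{k+1}\|^2/4-C}{k(k+1)}. \tag{C.2}$$
In both cases $\omega_k$ has a limit $\omega\in(-\infty,\infty]$.

*The limit is finite.* At $(z^k,1/k)$, the function $\Phi$ and its gradient agree with those of a quadratic piece $\Phi_{S_k}$. Each piece $\Phi_S$ has Hessian $M_S-dtI$, with $M_S$ constant. Call $S$ *regular* if $\Phi_S(\cdot,0)$ has a critical point.

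For regular $S$, diagonalizing $M_S$ gives a critical point $Z_S(t)$ of $\Phi_S(\cdot,t)$ that is analytic at $0$. The positive eigenvalues of $M_S-dtI$ stay away from zero. Hence $\omega_k\le C(1+\|r^k\|^2)$ when $S_k$ is regular.

Under (a), all pieces are regular. Under (b), $z^k=o(k)$, and for large $k$ an irregular $S_k$ gives
$$\|r^k\|\ge c,\qquad\omega_k\le C(1+\|r^k\|^2+\|z^k\|).$$
If $\omega=\infty$, these bounds give in turn $\|r^k\|\ge c$, $\omega_k\ge ck$ and $\omega_k\le C\|r^k\|^2$ for all large $k$. Then $\omega_k$ grows exponentially, which contradicts $\operatorname{rate}(y)\le1$.

So $\omega$ is finite, $\sum\|r^k\|^2<\infty$, and $S_k$ is eventually regular. For regular $S$ with critical value $c_S$ at $t=0$,
$$|\Phi_S(z,0)-c_S|\le C\|\nabla_z\Phi_S(z,0)\|^2. \tag{C.3}$$

*The case $d=0$.* By (C.3), $c_{S_k}=\omega$ eventually. By (C.1), the tails $R_k=\sum_{j\ge k}\|r^j\|^2$ satisfy
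$$R_k\le C(R_k-R_{k+1})+3\sum_{j\ge k}\|\epsilon^j\|^2.$$
They decay geometrically, and the claim follows.

*The case $d\ge1$.* By (C.2), $\sum\|z^k\|^2/k^2<\infty$. Square summability of the increments gives $\|z^k\|^2=o(k)$, so $\Phi(z^k,0)\to\omega$. Also $\Phi(z^k,0)-\Phi_{S_k}(z^k,0)=O(k^{-2})$. Now (C.3) shows that $c_{S_k}=\omega$ eventually and that $\sum|\Phi(z^k,0)-\omega|<\infty$.

The function $\partial_t\Phi$ is Lipschitz in $t$ with constant $C(1+\|z\|)$. Therefore
$$(k+1)\Phi\big(z,\tfrac1{k+1}\big)-k\Phi\big(z,\tfrac1k\big)=\Phi(z,0)+O\big((1+\|z\|)/k^2\big).$$
Together with (C.1), this shows that $k(\omega_k-\omega)$ increases by at least $k\|r^k\|^2/3$ per step, up to summable errors. It is bounded above by (C.2). Hence $\sum k\|r^k\|^2<\infty$.

Let $\mathcal Y$ be the finite set of points $Z_S(0)$. Inverting $M_{S_k}-(d/k)I$ gives
$$\operatorname{dist}(z^k,\mathcal Y)\le k\|r^k\|+C/k .$$
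For any $\theta>0$, the sequence therefore comes within $\theta$ of $\mathcal Y$ infinitely often. Steps that start farther away have $\|r^k\|\le2k\|r^k\|^2/\theta$ for large $k$, so their total length is finite. Since the steps tend to zero, $z^k$ converges to a point of $\mathcal Y$. ∎

*Proof of Theorem 2.3.* In (2.2), delete each term with $g_i(x^k)\le0$ eventually, and absorb into $\Psi$ each term with $g_i(x^k)>0$ eventually. We keep the notation $G,\Psi,J$. We still have $J\succ0$, and $G$ is strongly monotone near $0$. Suppose the set $\mathcal I$ of remaining indices is nonempty.

*Step 1: $\operatorname{rate}(g_i(x))=0$ for $i\in\mathcal I$.* Let $\mathcal B$ be the set of nonempty finite products of eigenvalues in $(0,1)$ of the matrices $J_S$. It can accumulate only at $0$. Let $\mathcal E$ consist of the finite sums $\sum_{\lambda\in\mathcal B}\lambda^kP_\lambda(k)$, with polynomials $P_\lambda$.

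Suppose $X\in\mathcal E$ and $r=x-X$ has rate at most $\rho\in(0,1)$. For analytic $\varphi$ with $\varphi(0)=0$, Taylor's formula shows that $\varphi(x^k)-\varphi'(0)r^k$ is an element of $\mathcal E$ plus a sequence of rate below $\rho$.

For $\varphi=g_i$ with $i\in\mathcal I$, no base larger than $\rho$ can occur, since it would fix the sign of $g_i(x^k)$. Up to a sequence of rate below $\rho$, we thus have
$$g_i(x^k)=a_i^\top r^k+\rho^kq_i(k)$$
for a polynomial $q_i$. In particular, $g_i(x^k)$ has rate at most $\rho$. Taking $\varphi=\Psi$ in (2.2) gives, to the same accuracy,
$$r^{k+1}=Jr^k+\sum_{i\in\mathcal I}a_i(a_i^\top r^k+\rho^kq_i(k))_++\rho^kb(k).$$
No larger base occurs in the last term, because all other terms have rate at most $\rho$.

Apply Lemma C.2 to $r^k/\rho^k$, with $J/\rho$ and $a_i/\sqrt\rho$. It gives a polynomial $P$ such that $r^k-\rho^kP(k)$ has rate below $\rho$.

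If $\rho=\operatorname{rate}(r)$, then $\rho\in\mathcal B$. Otherwise $q_i=b=0$ and $P\ne0$, and the leading coefficient of $P$ would be an eigenvector of some $J_S$ with eigenvalue $\rho$.

By Lemma C.1 we can start from $X=0$ and repeat this improvement. The rates decrease strictly within $\mathcal B$, so they reach or tend to zero. This proves Step 1.

*Step 2: $g_i(x^k)=0$ eventually.* In the Noetherian ring of analytic germs at $0$, consider the ideal generated by all $g_i\circ\Psi^j$, with $i\in\mathcal I$ and $j\ge0$. Composition with $\Psi$ is a ring automorphism that maps this ideal into itself. By the ascending chain condition, it maps the ideal onto itself.

Let $F$ be a finite vector of these generators that generates the ideal and includes the $g_i$. Then $\|F(\Psi^{-1}x)\|\le C\|F(x)\|$ near $0$. By Step 1, $\Psi^j(x^k)-x^{k+j}$ has rate zero for each fixed $j$. So $F(x^k)$ has rate zero.

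Put $x'=\Psi^{-1}(x^{k+1})$. Strong monotonicity gives
$$c\|x^k-x'\|\le\|G(x^k)-G(x')\|=\|\Psi(x')-G(x')\|\le C\|F(x')\|.$$
Hence $\|F(x^k)\|\le C\|F(x^{k+1})\|$ for all large $k$. A sequence of rate zero with this property is eventually zero. Thus $g_i(x^k)=0$ eventually for $i\in\mathcal I$, which contradicts the definition of $\mathcal I$. ∎

## References

[1] M. Aizenman and S. Warzel, *On the ubiquity of the Cauchy distribution in spectral problems*, Probab. Theory Related Fields, 163 (2015).

[2] E. Candès and T. Tao, *Decoding by linear programming*, IEEE Trans. Inform. Theory, 51 (2005).

[3] R. W. Cottle, J.-S. Pang, and R. E. Stone, *The Linear Complementarity Problem*, Academic Press, 1992.

[4] M. Díaz, P. Izquierdo Lehmann, H. Lu, and J. Yang, *Active set identification and rapid convergence for degenerate primal-dual problems*, arXiv:2602.10436.

[5] L. Erdős, B. Schlein, and H.-T. Yau, *Wegner estimate and level repulsion for Wigner random matrices*, Int. Math. Res. Not. (2010).

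[6] J. Fadili, J. Malick, and G. Peyré, *Sensitivity analysis for mirror-stratifiable convex functions*, SIAM J. Optim., 28 (2018).

[7] E. T. Hale, W. Yin, and Y. Zhang, *Fixed-point continuation for $\ell_1$-minimization: methodology and convergence*, SIAM J. Optim., 19 (2008).

[8] J. Liang, J. Fadili, and G. Peyré, *Activity identification and local linear convergence of forward–backward-type methods*, SIAM J. Optim., 27 (2017).

[9] M. Misiurewicz and F. Przytycki, *Topological entropy and degree of smooth mappings*, Bull. Acad. Polon. Sci., 25 (1977).

[10] W. D. Morris, *On the maximum degree of an LCP map*, Math. Oper. Res., 15 (1990).

[11] J. Nutini, M. Schmidt, and W. Hare, *"Active-set complexity" of proximal gradient: How long does it take to find the sparsity pattern?*, arXiv:1712.03577.

[12] M. Rudelson and R. Vershynin, *On sparse reconstruction from Fourier and Gaussian measurements*, Comm. Pure Appl. Math., 61 (2008).

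[13] Y. Wang, J. Yang, W. Yin, and Y. Zhang, *A new alternating minimization algorithm for total variation image reconstruction*, SIAM J. Imaging Sci., 1 (2008).

[14] Z. Xia, M. Tao, and G. Yin, *KL-guided support selection and subspace cubic Newton methods for sparse optimization*, arXiv:2611.22940.

[15] Y. Xiao and J. Yang, *A fast algorithm for total variation image reconstruction from random projections*, arXiv:1001.1774.
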